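\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\setlist[enumerate]{label=\textup{\roman*)}}

\title{\Large\bf A Sharp Threshold for the Approximate Core of\\ Capacitated Flow Games with Public Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study directed flow games with public arcs and unequal capacities.
An allocation lies in the optimal approximate core if it maximizes the fraction of its worth that every coalition is guaranteed to receive.
When all capacities lie in $[1,U]$, a minimum cut gives an allocation whose guarantee is within a factor $U$ of the optimum.
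We prove that this factor is the exact threshold for every fixed rational $U>1$, assuming $\NP\neq\RP$.
No polynomial-time algorithm attains a smaller constant factor, either for finding an allocation or for estimating the optimum, even if the only capacities are $1$ and $U$.
Under the same assumption, and for $U$ larger than an absolute constant $C$, hardness persists in stable games.
One cannot efficiently distinguish a non-empty core from an optimal guarantee of at most $C/U$, nor find an allocation with guarantee $C/U$ when the core is promised to be non-empty.
\end{abstract}

\section{Introduction}

In a flow game, the players own the arcs of a network, and a coalition earns the maximum flow that its arcs can carry.
Kalai and Zemel \cite{KZ82} proved that such a game can always be stabilized: paying every arc of a minimum cut its capacity leaves no coalition with a reason to secede.
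Their argument allows arbitrary capacities, but it needs every arc to have an owner.
Many networks also contain infrastructure that anybody may use, which is modelled by public arcs.
A seceding coalition counts on the public arcs in full.
Several disjoint coalitions may therefore base their claims on the same capacity, and it may be impossible to satisfy them all.

The core consists of the allocations that meet every claim.
When it is empty, one looks for an allocation that meets the largest possible fraction $\rho^*$ of every claim.
These allocations form the optimal approximate core, and the nucleon \cite{FKFH98} is its lexicographic refinement.
Computing $\rho^*$ is equivalent to computing the cost of stability \cite{BEM09}, which has been studied for flow games with $0$-$1$ values in \cite{RBMR09}.
For flow games with public arcs and \emph{unit} capacities, these concepts are well understood.
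Reijnierse et al.\ \cite{RMPT96} characterized the core, and Potters et al.\ \cite{PRB06} computed the nucleolus when the core is non-empty.
Liu, Xiao, Lu and Fang \cite{LXLF24} described the optimal approximate core by minimum cuts of private arcs and computed the nucleon in polynomial time.
Lu, Xiao and Fang \cite{LXF26} recently computed the nucleolus for empty cores as well.
For \emph{general} capacities, it is hard to test membership in the core \cite{FZCD02} and to compute the nucleolus or the nucleon exactly \cite{DFS09,KP09}.
These three results already hold without public arcs, where $\rho^*=1$ and a core allocation is easy to find.
They thus leave a basic question unanswered: how well can a network with both public arcs and unequal capacities be stabilized in polynomial time?

We answer this question in terms of the range $[1,U]$ of the capacities.
It is easy to see that the allocations of \cite{LXLF24}, computed as if all capacities were $1$ and then rescaled, meet a fraction $\rho^*/U$ of every claim.
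Theorem~\ref{thm:threshold} shows that, unless $\NP=\RP$, no polynomial-time algorithm has a better worst-case factor than this rule, which ignores the capacities.
This holds for every fixed rational $U>1$, both for finding an allocation and for estimating $\rho^*$.
For example, the threshold for capacities $1$ and $2$ is exactly $2$.
Theorem~\ref{thm:core} treats stable games, under the same assumption and for $U$ above an absolute constant $C$.
A non-empty core cannot be efficiently distinguished from $\rho^*\le C/U$.
Moreover, even if the core is known to be non-empty, one cannot efficiently find an allocation that meets a fraction $C/U$ of every claim, while $1/U$ is attainable.
Both theorems give inapproximability results for the nucleon.
We do not optimize $C$, and we leave open the complexity of core non-emptiness for small $U$.

Our starting point is a known encoding of labeling problems in capacitated network design \cite{EKS05,CCKK15}, where labels become large arcs and consistent pairs of labels become unit arcs.
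Three further steps are needed.
First, to reach the factor $U$ we sparsify a 2-to-2 instance \cite{KMS23} so that, in the unsatisfiable case, the support of every relevant flow is almost a forest.
Random sparsification goes back to Trevisan \cite{Tre01}.
Its sharp applications \cite{LM24,MZ24} rely on a tradeoff between soundness and alphabet size, which we avoid by counting forests instead of labelings.
Second, a single strong coalition has little effect on $\rho^*$.
We glue many copies of the instance along a random lift, so that one good labeling partitions all the players into strong coalitions.
Third, to obtain a non-empty core we add an expander whose revenue can be spread evenly over the players.

Section~\ref{sec:pre} fixes the notation and collects the tools.
Sections~\ref{sec:thin}, \ref{sec:covers} and \ref{sec:core} carry out the three steps in turn.
The main theorems are stated and proved in Section~\ref{sec:main}.

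\section{Preliminaries}\label{sec:pre}

\subsection{Cooperative game theory}

Let $\Gamma=(N,\gamma)$ be a game with $\gamma\ge0$, $\gamma(\emptyset)=0$ and $\gamma(N)>0$.
We call $\gamma(S)$ the \emph{worth} of the coalition $S\subseteq N$, and we write $x(S)=\sum_{i\in S}x_i$.
An \emph{allocation} is a vector $\bx\in\mathbb{R}^N_{\ge0}$ with $x(N)=\gamma(N)$.
Its \emph{guarantee} is
\[
\rho(\bx)=\min\{x(S)/\gamma(S): S\subseteq N,\ \gamma(S)>0\}.
\]
The \emph{$\epsilon$-approximate core} consists of the allocations with $\rho(\bx)\ge1+\epsilon$, and the \emph{core} of those with $\rho(\bx)=1$.
Let $\rho^*$ be the maximum guarantee, so that $\rho^*=1+\epsilon^*$ in the notation of \cite{LXLF24}.
The allocations attaining $\rho^*$ form the \emph{optimal approximate core}.
The \emph{nucleon} consists of the allocations that lexicographically maximize the non-decreasing list of ratios $x(S)/\gamma(S)$, taken over $S\ne N$ with $\gamma(S)>0$.
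It is contained in the optimal approximate core.
The \emph{nucleolus} is its analogue for the differences $x(S)-\gamma(S)$, and it lies in the core whenever the core is non-empty.

A \emph{cover} is a vector $\by\in\mathbb{R}^N_{\ge0}$ with $y(S)\ge\gamma(S)$ for all $S\subseteq N$.
Let $\kappa$ be the minimum of $y(N)$ over all covers.
For $\alpha>0$, an allocation $\bx$ has $\rho(\bx)\ge\alpha$ if and only if $\bx/\alpha$ is a cover.
This gives the first of the following two facts, and the second is immediate:
\begin{equation}\label{eq:kappa}
\rho^*=\frac{\gamma(N)}{\kappa},\qquad\quad
\kappa\ge\sum_k\gamma(S_k)\quad\text{for pairwise disjoint coalitions }S_k.
\end{equation}

\subsection{Flow games}

Let $D=(V,E;s,t)$ be a directed network with positive rational capacities and possibly parallel arcs.
The arcs of $N\subseteq E$ are \emph{private} and are identified with the players.
The arcs of $M=E\setminus N$ are \emph{public}.
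Every $s$-$t$ path is assumed to contain a private arc.
In the flow game $\Gamma_D=(N,\gamma)$, the worth of $S$ is the maximum value of an $s$-$t$ flow in $(V,S\cup M)$.
We allow arcs that lie on no $s$-$t$ path.
Deleting them removes only players who contribute nothing, and affects none of our results.

Let $\sigma_N$ be the maximum number of $s$-$t$ paths no two of which share a private arc.
By Menger's theorem \cite{Schr03}, it equals the minimum size of a set of private arcs meeting all $s$-$t$ paths.
The incidence vector of such a minimum set can be found in polynomial time, and it satisfies
\begin{equation}\label{eq:unit}
\by\ge0,\qquad y(N)=\sigma_N,\qquad y(N\cap P)\ge1\quad\text{for every $s$-$t$ path }P.
\end{equation}
For unit capacities, the solutions of \eqref{eq:unit} form the optimal approximate core up to scaling \cite{LXLF24}.

\begin{lemma}\label{lem:upper}
Suppose that all capacities are at least $1$ and all private capacities are at most $U$.
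If $\by$ satisfies \eqref{eq:unit}, then the allocation $\bx=\gamma(N)\by/\sigma_N$ has $\rho(\bx)\ge\gamma(N)/(U\sigma_N)\ge\rho^*/U$.
\end{lemma}
\begin{proof}
Decompose a maximum flow of a coalition $S$ into paths $P$ with values $f_P$.
Then $\gamma(S)=\sum_Pf_P\le\sum_Pf_P\,y(N\cap P)\le Uy(S)$, which gives the first inequality.
The private arcs of any $s$-$t$ path form a coalition of worth at least $1$.
Hence $\kappa\ge\sigma_N$, and \eqref{eq:kappa} gives the second inequality.
\end{proof}

We combine flow games $(N_j,\gamma_j)$ on disjoint networks in two ways.
Their \emph{parallel composition} identifies all sources and all sinks, and has $\gamma(S)=\sum_j\gamma_j(S\cap N_j)$.
A vector is a cover of it exactly when each of its restrictions is a cover, so $\kappa=\sum_j\kappa_j$.
Their \emph{series composition} identifies each sink with the next source, and has $\gamma(S)=\min_j\gamma_j(S\cap N_j)$.

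\subsection{Auxiliary tools}

We write $[R]=\{1,\dots,R\}$, and \emph{formula} means a Boolean formula in conjunctive normal form.
A \emph{2-to-2 instance} has a set of variables, a label set $[R]$ and a multiset $Q$ of constraints.
A constraint $q$ involves two distinct variables and specifies the permitted pairs of labels $\Pi_q\subseteq[R]\times[R]$.
Viewed as a bipartite graph, $\Pi_q$ has maximum degree at most $2$.
The \emph{value} of the instance is the largest fraction of constraints satisfied by a labeling.
We use the 2-to-2 Games Theorem with imperfect completeness.

\begin{lemma}[Khot, Minzer and Safra \cite{KMS23}, building on \cite{DKKMS18,BKS19}]\label{lem:kms}
For every $\delta>0$ there are an integer $R$ and a polynomial-time map from formulas to 2-to-2 instances with label set $[R]$, such that the value is at least $1-\delta$ for satisfiable formulas and at most $\delta$ for unsatisfiable ones.
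\end{lemma}

The next lemma combines Alon's construction \cite{Alon21} with the expander mixing lemma \cite{Vad12}.
Throughout the paper $d_0=400$, so that $2\sqrt{d_0-1}<d_0/10$.

\begin{lemma}\label{lem:expander}
For every sufficiently large $p$, one can construct in time polynomial in $p$ a $d_0$-regular graph on $p$ vertices with the following property.
For any vertex sets $X,X'$ of sizes $ap$ and $a'p$, the number of adjacent pairs in $X\times X'$ is at most
$d_0p\big(aa'+\frac1{10}\sqrt{a(1-a)a'(1-a')}\big)$.
\end{lemma}

A \emph{random $m$-lift} of a loopless multigraph replaces every vertex by $m$ copies, and every edge by an independent uniformly random perfect matching between the copies of its ends \cite{AL02}.
A standard count shows that its small subgraphs are sparse.

\begin{lemma}\label{lem:lift}
Let a loopless multigraph have $h$ vertices and at most $R$ edges between any two of them.
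Let $0<\xi<1$ and $c=(\xi/(200hR^2))^{1/\xi}$.
With probability at least $1-\xi$, every subgraph of a random $m$-lift with $i\le cm$ vertices has at most $(1+\xi)i$ edges.
\end{lemma}
\begin{proof}
Fix $1\le i\le cm$ and put $j=\lfloor(1+\xi)i\rfloor+1$, so that $j\le3i\le m/2$.
There are at most $(\ee hm/i)^i$ sets of $i$ vertices.
Each spans at most $Ri^2$ possible edges, and $j$ of these can be chosen in at most $(\ee Ri)^j$ ways.
The chosen edges are all present with probability at most $(2/m)^j$.
Since $2\ee Ri/m\le1$, the probability of a violation with $i$ vertices is at most
\[
(\ee hm/i)^i\,(2\ee Ri/m)^{(1+\xi)i}\le(4\ee^3hR^2c^{\xi})^i\le(\xi/2)^i.
\]
The sum over $i\ge1$ is at most $\xi$.
\end{proof}

The guarantee of a given allocation is itself hard to evaluate, so hardness of estimating $\rho^*$ does not imply hardness of finding a good allocation.
We bridge this gap with a pruning argument from the theory of membership comparable sets \cite{Ogi95,Siv99}.
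An \emph{$r$-query} consists of a formula $\varphi$ and distinct binary strings $w_1,\dots,w_r$ of equal length.
It is \emph{proper} if $\varphi$ has exactly one satisfying assignment and this assignment begins with one of the strings, denoted by $w_{j^*}$.

\begin{lemma}\label{lem:guess}
Fix $r\ge2$ and $\alpha>1/r$.
If a randomized polynomial-time algorithm returns $j^*$ with probability at least $\alpha$ on every proper $r$-query, then $\NP=\RP$.
\end{lemma}
\begin{proof}
Stop the algorithm at its time bound on all queries.
Repeat it polynomially often and select an index returned least often.
This index has frequency at most $1/r$.
By Hoeffding's inequality, on a proper query it equals $j^*$ only with exponentially small probability.

Let $\varphi$ be uniquely satisfiable.
Maintain a list of fewer than $r$ prefixes, starting from the empty string.
In each round, replace every prefix by its two extensions.
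Then, while the list has at least $r$ entries, apply the above selection to $r$ of them and discard the selected one.
The correct prefix can be discarded only in a proper query, and there are at most $r$ queries per round.
So with high probability the final list contains the satisfying assignment, which we find by testing every entry.
The theorem of Valiant and Vazirani \cite{VV86} now gives $\NP=\RP$.
\end{proof}

\section{The thin subgraphs of the label graph $G$}\label{sec:thin}

In this section, we turn a formula $\varphi$ into a layered graph $G$.
If $\varphi$ is satisfiable, a small part of $G$ carries a large flow.
If it is not, all parts that are small in a suitable sense are almost forests.

Let $W=W_1\cup\dots\cup W_L$ consist of $L$ disjoint layers of $n$ \emph{nodes} each.
Let $B$ be a multigraph on $W$ in which every edge $e=(u,v)$ leads from one layer to the next and carries a matching $\pi_e\subseteq[R]\times[R]$, not necessarily perfect.
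The \emph{label graph} $G$ of $B$ has vertex set $W\times[R]$, and an arc from $(u,a)$ to $(v,a')$ for every $e=(u,v)$ and $(a,a')\in\pi_e$.
We say that $(v,a)$ lies \emph{over} $v$ and that the arc lies \emph{over} $e$.
Every vertex is incident with at most one arc over a given edge.
A vertex set or subgraph is \emph{$K$-thin} if it has at most $K$ vertices over each node.

Cycles, forests, components and girth refer to the underlying undirected graphs.
The \emph{cycle rank} of a graph is the number of its edges outside a maximal spanning forest.
A \emph{$U$-flow} in $G$ is a non-negative combination of directed paths from the first layer to the last, which puts load at most $1$ on each arc and at most $U$ on each vertex.

\paragraph{Constants.}
Fix a rational $U\ge1$, an integer $L\ge2$ and $\xi\in(0,1/2)$, and put $\xi'=\xi^2/(16L)$.
The other constants are chosen in the following order.
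\begin{itemize}
\item Take an integer $d\ge U$ with $d^{-1/2}\le\xi'$, and an integer $\Delta$ with $8d/\Delta\le\xi'$.
\item Let $K$ be any positive integer and let $\zeta\in(0,1)$. Both may depend on $\Delta$, and they will be specified in Section~\ref{sec:covers}. Put $\mu=\zeta^2/(4K^2\Delta L)$ and $\Lambda=KL+2\cdot4^KdL$.
\item Take $0<\delta\le\xi'$ with $(2\ee L^3K^2\delta d/\mu)^\mu\le\ee^{-\Lambda-1}$, and let $R$ be given by Lemma~\ref{lem:kms}.
\item Take an integer $g\ge K$ with $\ee Rg\le2^g$.
\end{itemize}

\paragraph{Construction.}
Apply Lemma~\ref{lem:kms} to $\varphi$, and split each relation $\Pi_q$ into two disjoint matchings.
Let $\deg z$ be the number of constraints involving the variable $z$, and let $T\ge g(4d)^g/\xi'$ be any integer.
Every layer consists of $T\deg z$ \emph{clones} of each variable $z$, so $n=2T|Q|$.

A \emph{class} is specified by an index $i<L$, a constraint $q$, an ordering $(z,z')$ of its variables, and one of its two matchings.
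The class contains one \emph{potential edge} from each clone of $z$ in $W_i$ to each clone of $z'$ in $W_{i+1}$.
Such an edge $e$ carries the chosen matching, read from $z$ to $z'$, and has weight $p_e=d/(T\deg z\deg z')$.
Each class has total weight $Td$.
The potential edges leaving a node outside $W_L$ have total weight $2d$, and so do those entering a node outside $W_1$.
The potential edges between two given nodes have total weight at most $2d/T$.

Form a random set $A$ by including each potential edge $e$ independently with probability $p_e$.
Obtain $B$ from $(W,A)$ by deleting all edges that have an end of degree greater than $\Delta$ or lie on a cycle of length at most $g$.
Thus $B$ has maximum degree at most $\Delta$ and girth greater than $g$.
Let $G$ be its label graph.

\begin{lemma}\label{lem:complete}
If $\varphi$ is satisfiable, then with probability at least $1-\xi$ there are a map $\ell:W\to[R]$ and a $U$-flow of value at least $(1-\xi)Un$ that uses only the vertices $(v,\ell(v))$.
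\end{lemma}
\begin{proof}
Fix a labeling that satisfies at least a fraction $1-\delta$ of the constraints, and let $\ell$ give every clone the label of its variable.
For each constraint, \emph{prefer} the matching that contains the assigned pair of labels, or the first matching if the constraint is violated.
Let $A^*$ be the set of edges of $A$ that carry a preferred matching.
In $A^*$, every out-degree outside $W_L$ and every in-degree outside $W_1$ has mean $d$ and variance at most $d$.
Let $A'$ consist of the edges of $A^*$ that belong to $B$ and come from satisfied constraints.

Condition on $e\in A$.
By Markov's inequality, $e$ has an end of degree greater than $\Delta$ with probability at most $8d/\Delta$.
The expected number of paths of $i$ other edges between its ends is at most $(4d)^{i-1}\cdot2d/T$.
So $e$ lies on a cycle of length at most $g$ with probability at most $g(4d)^g/T$.
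Counting also the violated constraints, we obtain $\E|A^*\setminus A'|\le3\xi'Ldn$.
Put
\[
Y=\sum_{v\notin W_L}|\deg^+_{A'}(v)-d|+\sum_{v\notin W_1}|\deg^-_{A'}(v)-d|.
\]
Then $\E Y\le2Ln\sqrt d+6\xi'Ldn\le\xi^2dn/2$, and hence $Y\le\xi dn/2$ with probability at least $1-\xi$.

Assume that this event occurs.
We have $|A'|\ge(L-1)dn-Y$, and by deleting at most $Y$ edges we make all in-degrees and out-degrees at most $d$.
Adding at most $2Y$ dummy edges then makes the graph between any two consecutive layers $d$-regular.
The result splits into $dn$ edge-disjoint paths from $W_1$ to $W_L$, with $d$ paths through each node.
At least $(1-\xi)dn$ of them contain no dummy edge.
Each of these gives a path of $G$ through the vertices $(v,\ell(v))$, and we send $U/d\le1$ along it.
\end{proof}

The unsatisfiable case needs three lemmas.
We say that $X\subseteq W\times[R]$ \emph{meets} a potential edge $e=(u,v)$ if $(u,a),(v,a')\in X$ for some $(a,a')\in\pi_e$.

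\begin{lemma}\label{lem:mass}
If $\varphi$ is unsatisfiable, then the potential edges met by a $K$-thin set $X$ have total weight at most $2L^3K^2\delta dn$.
\end{lemma}
\begin{proof}
Label the variables independently as follows.
Choose a uniformly random layer, a uniformly random clone $v$ of the variable in that layer, and a uniformly random label $a$ with $(v,a)\in X$.
If there is no such label, choose any label.
Suppose that $X$ meets a fraction $\alpha$ of the edges in some class of the constraint $q$.
Then $q$ is satisfied with probability at least $\alpha/(L^2K^2)$.
Each constraint has at most $4L$ classes, and the edges of a class have equal weights summing to $Td$.
The weight met by $X$ is therefore at most
\[
4L\cdot Td\cdot L^2K^2\sum_{q\in Q}\Pr[q\text{ is satisfied}]\le4L^3K^2Td\,\delta|Q|=2L^3K^2\delta dn.\qedhere
\]
\end{proof}

We cannot take a union bound over all thin sets, since their number grows with $R$, and $R$ depends on $\delta$.
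We use a smaller family.
For a set $A$ of potential edges, consider the $K$-thin forests in the label graph of $(W,A)$ in which every tree has at least $g$ vertices.
Let $\mathcal X(A)$ be the family of their vertex sets.
This family is increasing in $A$.

\begin{lemma}\label{lem:count}
For the random set $A$, we have $\E|\mathcal X(A)|\le\ee^{\Lambda n}$.
\end{lemma}
\begin{proof}
Take such a forest and choose a root in each tree.
There are at most $KLn/g$ roots among $RLn$ vertices.
So the number of possible root sets is at most $(\ee Rg/K)^{KLn/g}\le2^{KLn}$.
Now search the forest from its roots in a fixed order.
On visiting a vertex over $v$, record the set of edges of $A$ at $v$ whose arcs lead to its children.
As every $\pi_e$ is a matching, this set determines the children.
At most $K$ sets are recorded at $v$, so the number of possible records is at most $\prod_v2^{K\deg_A(v)}=4^{K|A|}$.
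Finally, $\E\,4^{K|A|}\le\exp(4^K\sum_ep_e)\le\exp(2\cdot4^KdLn)$.
\end{proof}

\begin{lemma}\label{lem:witness}
Suppose that $G$ has a $K$-thin subgraph $F$ of cycle rank greater than $\zeta n$.
Then there are $J\subseteq A$ with $|J|=\lceil\mu n\rceil$ and $X\in\mathcal X(A\setminus J)$ such that $X$ meets every edge of $J$.
\end{lemma}
\begin{proof}
At most $K$ arcs of $F$ lie over each edge of $B$, so $F$ has at most $K\Delta Ln$ arcs.
Mark each edge of $B$ independently with probability $\tau=\zeta/(2K\Delta L)$.
Let $F'$ arise from $F$ by deleting the arcs over marked edges.
Deleting an arc lowers the cycle rank by at most $1$, so the expected cycle rank of $F'$ is at least $\zeta n/2$.
Hence, in expectation, at least $\zeta n/2$ arcs lie on cycles of $F'$.

Call an arc $f$ of $F$ over an edge $e$ \emph{robust} if, after deleting all arcs over $e$ from $F'$, both ends of $f$ lie in components with at least $g$ vertices.
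This event is independent of whether $e$ is marked.

We claim that every arc $f$ on a cycle of $F'$ is robust.
Walk $g$ steps around the cycle in either direction, starting with $f$.
Consecutive arcs lie over distinct edges, so the projected walk in $B$ never immediately reverses an edge.
Since $B$ has girth greater than $g$, the projected walk is a path.
Thus the $g-1$ arcs after $f$ do not lie over $e$, and they connect $g$ distinct vertices.
The two directions prove the claim for the two ends of $f$.

It follows that the expected number of robust arcs over marked edges is at least $\tau\zeta n/2$.
For some marking, therefore, at least $\tau\zeta n/(2K)=\mu n$ marked edges have a robust arc over them.
Let $J$ consist of $\lceil\mu n\rceil$ of these edges, and let $X$ be the set of vertices in components of $F'$ with at least $g$ vertices.
Then $X\in\mathcal X(A\setminus J)$, and $X$ meets every edge of $J$.
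\end{proof}

\begin{lemma}\label{lem:sound}
If $\varphi$ is unsatisfiable, then with probability at least $1-\xi$ there is a set $Z\subseteq W$ with $|Z|\le2\zeta n/\xi$ such that every non-empty $K$-thin subgraph $F$ of $G$ lying over $W\setminus Z$ satisfies
\begin{equation}\label{eq:forest}
|E(F)|\le(1+\xi)\big(|V(F)|-1\big).
\end{equation}
\end{lemma}
\begin{proof}
Put $j=\lceil\mu n\rceil$.
We bound the expected number of pairs $(J,X)$ as in Lemma~\ref{lem:witness}.
For a fixed set $J$ of $j$ potential edges, the event $J\subseteq A$ is independent of $A\setminus J$, and $\mathcal X(A\setminus J)\subseteq\mathcal X(A)$.
So the expected number is at most
\[
\sum_{|J|=j}\Big(\prod_{e\in J}p_e\Big)\,\E\big|\{X\in\mathcal X(A):X\text{ meets all of }J\}\big|
\le\E\sum_{X\in\mathcal X(A)}\frac1{j!}\Big(\sum_{e\text{ met by }X}p_e\Big)^j.
\]
By Lemmas~\ref{lem:mass} and \ref{lem:count} and the choice of $\delta$, this is at most
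$\ee^{\Lambda n}(2\ee L^3K^2\delta d/\mu)^j\le\ee^{-n}\le\xi$.
Hence, with probability at least $1-\xi$, every $K$-thin subgraph has cycle rank at most $\zeta n$.

Assume that this holds.
Take a maximal family of non-empty $K$-thin subgraphs that violate \eqref{eq:forest} and lie over pairwise disjoint sets of nodes.
Let $Z$ be the union of these sets of nodes.
A member $F$ of the family has at least two vertices, so its cycle rank is at least $|E(F)|-|V(F)|+1>\xi|V(F)|/2$.
The union of the family is $K$-thin, and its cycle rank is the sum of those of its members.
Thus $\xi|Z|/2\le\zeta n$.
By maximality, no violating subgraph lies over $W\setminus Z$.
\end{proof}

\section{The covers of $\Gamma_G$}\label{sec:covers}

In this section, we build a flow game $\Gamma_G$ from many overlapping copies of $G$.
Fix a further constant $\omega\in(0,1)$, and let $b$ be the denominator of $U$.
We use the construction of Section~\ref{sec:thin} with
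\[
K=2bU\Delta^{L-1},\qquad\zeta=\xi\omega/(2K).
\]

Let $H$ be the multigraph on $W\cup\{o\}$ with one edge between $o$ and $v$ for each $(v,a)\in W\times[R]$.
Let $c_H$ be the number $c$ of Lemma~\ref{lem:lift} for $H$ and $\xi$, and let $m\ge KLn/c_H$ be any integer.
This lower bound is polynomial in $n$.
Take a random $m$-lift of $H$.
We call the $m$ copies of $o$ \emph{sheets}, and we take $N=W\times[m]$ as the set of players.
The edge $(v,a)$ of $H$ lifts to edges joining each sheet $k$ to the player $(v,\psi_{v,a}(k))$, where $\psi_{v,a}$ is a permutation of $[m]$.

The network of $\Gamma_G$ has the following arcs.
\begin{itemize}
\item Every player is a private arc of capacity $U$, with its own tail and head.
\item For every sheet $k$ and every arc of $G$ from $(u,a)$ to $(v,a')$, a public arc of capacity $1$ leads from the head of $(u,\psi_{u,a}(k))$ to the tail of $(v,\psi_{v,a'}(k))$. We call it a \emph{link} of sheet $k$.
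\item For every $v\in W_1$ there are a vertex $s_v$, an arc from $s$ to $s_v$, and an arc from $s_v$ to the tail of each player $(v,i)$. For every $v\in W_L$, an arc leads from the head of each player $(v,i)$ to $t$. All these arcs are public and have capacity $U$.
\end{itemize}
The network is acyclic.
The arcs leaving $s$ show that $\gamma(N)\le Un$.
Paying $U$ to every player of the first layer gives a cover, so
\begin{equation}\label{eq:always}
\kappa\le Unm.
\end{equation}
The construction takes time polynomial in the size of $\varphi$ and in $n$ and $m$.
Only lower bounds were imposed on $T$ and $m$.
So when it is applied to a fixed number of formulas, we can use the same polynomially bounded $n$ and $m$ for all of them.

\begin{lemma}\label{lem:game}
Put $\theta=\dfrac{(1+\xi)^2}{(1-\xi)(L-1)}$.
With probability at least $1-2\xi$, the following hold.
\begin{enumerate}
\item If $\varphi$ is satisfiable, then $N$ can be partitioned into $m$ coalitions, each of worth at least $(1-\xi)Un$.
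\item If $\varphi$ is unsatisfiable, then there is a set $N^\circ$ of at most $\omega nm$ players such that
\[
\gamma(S)\le\theta|S|+\min\{U|S\cap N^\circ|,\ \omega n\}\qquad\text{for all }S\subseteq N.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For i), take $\ell$ and the $U$-flow of Lemma~\ref{lem:complete}.
The coalitions $S_k=\{(v,\psi_{v,\ell(v)}(k)):v\in W\}$, $k\in[m]$, partition $N$.
The coalition $S_k$ can route a copy of the $U$-flow along the links of sheet $k$.

For ii), assume the conclusions of Lemmas~\ref{lem:lift} and \ref{lem:sound}.
Then $|Z|\le\omega n/K$, and we put $N^\circ=Z\times[m]$.
Let $S\subseteq N$.
All capacities are multiples of $1/b$, so $S$ has a maximum flow consisting of paths of value $1/b$ each.
Say that a path \emph{visits} the node $v$ if it uses a player $(v,i)$.
At most $bU$ paths visit a given node of $W_1$.
A path that visits a node of $W_{i+1}$ has just visited one of its at most $\Delta$ neighbours in $B$.
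By induction, every node is visited by at most $bU\Delta^{L-1}=K/2$ paths.

The paths that use a player of $N^\circ$ therefore have total value at most $K|Z|\le\omega n$.
Their total value is also at most $U|S\cap N^\circ|$.
Discard them.
Let $f$ be the total value of the remaining paths, and let $S'\subseteq S$ be the set of players on these paths.
It remains to prove $f\le\theta|S'|$.

Let $F_k$ be the subgraph of $G$ formed by the arcs whose links in sheet $k$ are used by a remaining path.
It lies over $W\setminus Z$.
It is $K$-thin, because a path uses at most two links at each node it visits.
Let $h$ be the number of sheets with $F_k$ non-empty, and put $I=\sum_k|V(F_k)|$.
Every path uses $L-1$ links, and every link has capacity $1$.
So \eqref{eq:forest} gives
\begin{equation}\label{eq:links}
(L-1)f\le\sum_k|E(F_k)|\le(1+\xi)(I-h).
\end{equation}

A vertex $(v,a)$ of $F_k$ determines an edge of the lift, which joins sheet $k$ to a player of $S'$.
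These $I$ edges are distinct, and they form a subgraph on $|S'|+h$ vertices.
Both $|S'|$ and the number of used links are at most $KLn/2$, so $|S'|+h\le KLn\le c_Hm$.
Lemma~\ref{lem:lift} yields $I\le(1+\xi)(|S'|+h)$.
Moreover $h\le I-h$, since every non-empty $F_k$ has at least two vertices.
Hence
\[
I-h\le(1+\xi)|S'|+\xi h\le(1+\xi)|S'|+\xi(I-h).
\]
Thus $I-h\le\frac{1+\xi}{1-\xi}|S'|$, and \eqref{eq:links} gives $f\le\theta|S'|$.
\end{proof}

\begin{lemma}\label{lem:gap}
For every $\xi_0\in(0,1)$, the constants $L,\xi,\omega$ can be chosen so that the following holds with probability at least $1-\xi_0$.
If $\varphi$ is satisfiable, then $\kappa\ge(1-\xi_0)Unm$.
If $\varphi$ is unsatisfiable, then $\kappa\le(1+\xi_0)nm$.
\end{lemma}
\begin{proof}
The first bound follows from Lemma~\ref{lem:game} and \eqref{eq:kappa}.
In the unsatisfiable case, pay $\theta$ to every player and a further $U$ to every player of $N^\circ$.
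This is a cover of total at most $(\theta L+U\omega)nm$.
The coefficient tends to $1$ as $L\to\infty$ and $\xi,\omega\to0$.
\end{proof}

\section{The core of $\widehat\Gamma_G$}\label{sec:core}

Lemma~\ref{lem:gap} separates two values of $\kappa$, but it does not bring the smaller one down to $\gamma(N)$.
In this section, we extend $\Gamma_G$ to a game $\widehat\Gamma_G$ whose core is non-empty when $\varphi$ is unsatisfiable.
Fix an integer $U_0\ge2$ and $\xi\in(0,1/10]$.

We first remove the need to pay the exceptional players $N^\circ$.
Let $H'$ consist of two vertices joined by $U_0$ parallel edges, and let $c$ be the constant of Lemma~\ref{lem:lift} for $H'$ and $\xi$.
Construct $\Gamma_G$ with $U=U_0$, $L=2$, $\omega=c/2$ and $m\ge U_0$.
Then $\theta\le3/2$.
Take a random $n$-lift of $H'$, which is a $U_0$-regular bipartite multigraph with $n$ vertices on each side.
Form a second flow game from $m$ disjoint copies of this graph.
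Every vertex becomes a private arc of capacity $U_0$.
Every edge becomes a public unit arc from the head of its left end to the tail of its right end.
Public arcs of capacity $U_0$ lead from the source to all left tails, and from all right heads to the sink.

Let $\Gamma_0=(N_0,\gamma_0)$ be the series composition of $\Gamma_G$ and this second game.
It has $p=4nm$ players, and we take $m$ large enough for Lemma~\ref{lem:expander} to apply to $p$.
Put $\Phi^*=U_0n/2$.
This is an integer because $n$ is even, and $\Phi^*\le p$.

\begin{lemma}\label{lem:uniform}
With probability at least $1-3\xi$, the following hold.
If $\varphi$ is satisfiable, then $\Gamma_0$ has $m$ disjoint coalitions of worth at least $\Phi^*$.
If $\varphi$ is unsatisfiable, then $\gamma_0(S)\le2|S|$ for all $S\subseteq N_0$.
\end{lemma}
\begin{proof}
Assume the conclusions of Lemma~\ref{lem:game} and of Lemma~\ref{lem:lift} for $H'$.
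Each copy of the bipartite graph has worth $U_0n$ in the second game.
In the satisfiable case, unite the $k$-th copy with the $k$-th coalition of Lemma~\ref{lem:game}.

Now let $\varphi$ be unsatisfiable.
If $|S|\le cn$, then $S$ spans at most $2|S|$ unit arcs of the second game, so $\gamma_0(S)\le2|S|$.
If $|S|>cn$, then its worth in $\Gamma_G$ is at most $\frac32|S|+\frac c2n\le2|S|$.
\end{proof}

Put $\Phi=\min\{\gamma_0(N_0),\Phi^*\}$, which is an integer.
We obtain the network of $\widehat\Gamma_G=(\widehat N,\hat\gamma)$ from that of $\Gamma_0$ as follows.
\begin{itemize}
\item Replace every private arc $e$ by a path of three arcs. The outer two are public and have capacity $U_0$. The middle one, still called $e$, is private and has capacity $U_0+d_0$.
\item Add a new source $s$ and a new sink $t$. Add $\Phi$ parallel public unit arcs from $s$ to the old source, and $\Phi$ more from the old sink to $t$.
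\item For every $e\in N_0$, add two private arcs $e_1$ and $e_2$ on new vertices, a public arc from $s$ to the tail of $e_1$, and a public arc from the head of $e_2$ to $t$. All four have capacity $d_0$.
\item Place the expander of Lemma~\ref{lem:expander} on the set $N_0$. For every ordered pair $(e,f)$ of adjacent players, add a public unit arc from the head of $e_1$ to the tail of $f$, and another from the head of $e$ to the tail of $f_2$. We call these arcs \emph{rails}.
\end{itemize}
Thus $\widehat N=N_1\cup N_0\cup N_2$, where $N_i=\{e_i:e\in N_0\}$ for $i=1,2$.
We can saturate all rails and, at the same time, send $\Phi$ units through the old network.
This saturates the arcs leaving $s$, so
\begin{equation}\label{eq:grand}
\hat\gamma(\widehat N)=d_0p+\Phi\le(d_0+1)p.
\end{equation}

\begin{lemma}\label{lem:triples}
The set $\widehat N$ can be partitioned into $p$ triples such that the union of any $i$ triples has worth at least $i$.
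\end{lemma}
\begin{proof}
The rails form regular bipartite graphs between $N_1$ and $N_0$ and between $N_0$ and $N_2$.
A perfect matching in each gives $p$ arc-disjoint $s$-$t$ paths with three players each.
\end{proof}

\begin{lemma}\label{lem:stable}
If $\gamma_0(S)\le2|S|$ for all $S\subseteq N_0$, then the core of $\widehat\Gamma_G$ is non-empty.
\end{lemma}
\begin{proof}
Pay $d_0/2$ to every player of $N_0$ and $d_0/4$ to every player of $N_1\cup N_2$, and divide a further $\Phi$ equally among all $3p$ players.
By \eqref{eq:grand}, this is an allocation $\bx$.
Let $S\subseteq\widehat N$, and put $a_i=|S\cap N_i|/p$ and $\bar a=(a_0+a_1+a_2)/3$.
Then
\[
x(S)=\tfrac14d_0p\,(a_1+2a_0+a_2)+\Phi\bar a.
\]

For $i=1,2$, let $r_i$ be the number of rails between $S\cap N_0$ and $S\cap N_i$.
An $s$-$t$ path that uses a rail also uses the players at both of its ends.
A path without rails runs through the old network, where the outer arcs enforce the old capacities.
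A path without a rail from $N_1$ starts with one of the $\Phi$ parallel arcs at $s$, and a path without a rail into $N_2$ ends with one of those at $t$.
Therefore
\begin{equation}\label{eq:two}
\hat\gamma(S)\le r_1+r_2+2a_0p\qquad\text{and}\qquad\hat\gamma(S)\le\tfrac12(r_1+r_2)+\Phi.
\end{equation}
Put $t_i=a_i(1-a_0)+a_0(1-a_i)$.
By Lemma~\ref{lem:expander} and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:rails}
r_i\le d_0p\big(a_ia_0+\tfrac1{20}t_i\big)=d_0p\big(\tfrac12(a_i+a_0)-\tfrac9{20}t_i\big).
\end{equation}

Case 1: $\bar a\le1/30$.
Then $a_i\le1/10$ and $t_i\le a_i+a_0$, so $r_i\le d_0p\,(a_i+3a_0)/20$.
Since $2\le d_0/5$, the first bound in \eqref{eq:two} gives
\[
\hat\gamma(S)\le d_0p\big(\tfrac1{20}(a_1+a_2)+\tfrac12a_0\big)\le x(S).
\]

Case 2: $\bar a>1/30$.
We have $t_i\ge|a_i-a_0|$ and $t_i\ge\min\{a_0,1-a_0\}$ for $i=1,2$.
Hence
\[
\frac{1-\bar a}{30}\le\min\{\bar a,1-\bar a\}\le\min\{a_0,1-a_0\}+|\bar a-a_0|\le t_1+t_2.
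\]
The second bound in \eqref{eq:two} and \eqref{eq:rails} now give
\[
x(S)-\hat\gamma(S)\ge\tfrac9{40}d_0p\,(t_1+t_2)-\Phi(1-\bar a)\ge(3p-\Phi)(1-\bar a)\ge0.
\]
Thus $\bx$ lies in the core.
\end{proof}

\begin{lemma}\label{lem:coregap}
With probability at least $1-3\xi$, the following hold.
If $\varphi$ is satisfiable, then $\Phi=\Phi^*$ and $\widehat\Gamma_G$ has $m$ disjoint coalitions of worth at least $\Phi^*$.
If $\varphi$ is unsatisfiable, then the core of $\widehat\Gamma_G$ is non-empty.
\end{lemma}
\begin{proof}
Every $S\subseteq N_0$ has $\hat\gamma(S)\ge\min\{\gamma_0(S),\Phi\}$.
Apply Lemmas~\ref{lem:uniform} and \ref{lem:stable}.
\end{proof}

\section{The approximation threshold for $\Gamma_D$}\label{sec:main}

We can now prove the main results.
In the statements below, algorithms are deterministic, and the numbers $U$ and $\beta$ are fixed.
The first theorem extends the result of Liu et al.\ \cite{LXLF24} on the optimal approximate core, which is the case $U=1$, and shows that the extension is best possible.

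\begin{theorem}\label{thm:threshold}
Let $U>1$ be rational, and consider directed flow games with public arcs and capacities in $[1,U]$.
\begin{enumerate}
\item An allocation $\bx$ with $\rho(\bx)\ge\rho^*/U$ and a number in $[\rho^*/U,\rho^*]$ can be computed in polynomial time.
\item Let $1\le\beta<U$. Unless $\NP=\RP$, no polynomial-time algorithm always returns a number in $[\rho^*/\beta,\rho^*]$.
\item Let $1\le\beta<U$. Unless $\NP=\RP$, no polynomial-time algorithm always returns an allocation $\bx$ with $\rho(\bx)\ge\rho^*/\beta$.
\end{enumerate}
Parts \textup{ii)} and \textup{iii)} hold even for acyclic networks with capacities in $\{1,U\}$.
\end{theorem}
\begin{proof}
Part i) follows from Lemma~\ref{lem:upper}.

For ii), choose $\xi_0<1/3$ with $\beta(1+\xi_0)<(1-\xi_0)U$, and build $\Gamma_G$ from $\varphi$ as in Lemma~\ref{lem:gap}.
Compute $\gamma(N)$, and declare $\varphi$ unsatisfiable if it is $0$.
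Otherwise, by \eqref{eq:kappa}, the algorithm yields a number in $[\kappa,\beta\kappa]$, which separates the two cases of Lemma~\ref{lem:gap}.
So satisfiability can be decided with bounded error, and by self-reducibility $\NP=\RP$.

For iii), choose an integer $r\ge2$ with $\beta(U+r-1)<Ur$.
Then choose $\xi_0>0$ so small that
\[
\alpha:=(1-r\xi_0)\,\frac{(1-\xi_0)U}{\beta\big(U+(r-1)(1+\xi_0)\big)}>\frac1r.
\]
Consider a proper $r$-query.
Let $\varphi_j$ be $\varphi$ together with unit clauses forcing the assignment to begin with $w_j$.
Then $\varphi_j$ is satisfiable exactly when $j=j^*$.
Build the games $(N_j,\gamma_j)$ of Lemma~\ref{lem:gap} for these formulas, with common $n$ and $m$.
Run the algorithm on their parallel composition $(N,\gamma)$ to obtain $\bx$, and return the index $j$ with probability $x(N_j)/\gamma(N)$.
If no allocation is obtained, return any index.

With probability at least $1-r\xi_0$, all $r$ games satisfy the conclusion of Lemma~\ref{lem:gap}.
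Together with \eqref{eq:always}, this gives
\[
\kappa_{j^*}\ge(1-\xi_0)Unm\qquad\text{and}\qquad\kappa\le\big(U+(r-1)(1+\xi_0)\big)nm.
\]
Since $\rho(\bx)\ge\gamma(N)/(\beta\kappa)$, the vector $\beta\kappa\bx/\gamma(N)$ is a cover, and so is its restriction to $N_{j^*}$.
Hence $x(N_{j^*})/\gamma(N)\ge\kappa_{j^*}/(\beta\kappa)$.
We therefore return $j^*$ with probability at least $\alpha$, and Lemma~\ref{lem:guess} gives $\NP=\RP$.
\end{proof}

Without public arcs, a core allocation can be read off a minimum cut for any capacities \cite{KZ82}.
With public arcs and unit capacities, minimum cuts decide whether the core is non-empty and provide a core allocation if it is \cite{RMPT96}.
The second theorem shows that even approximate versions of these statements fail when both features are present.

\begin{theorem}\label{thm:core}
There is an absolute constant $C$ such that the following holds for every $U>C$.
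Consider directed flow games with public arcs and integer capacities in $[1,U]$.
Unless $\NP=\RP$, no polynomial-time algorithm solves either of these problems.
\begin{enumerate}
\item Distinguish the games with a non-empty core from those with $\rho^*\le C/U$.
\item Given a game with a non-empty core, find an allocation $\bx$ with $\rho(\bx)\ge C/U$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $C=32(d_0+1)$ and $U_0=\lfloor U\rfloor-d_0$, so that $U_0\ge U/2$.
The capacities of $\widehat\Gamma_G$ are integers in $[1,U]$.
Recall that $m\Phi^*=U_0p/8$.

For i), apply Lemma~\ref{lem:coregap} with $\xi=1/10$.
With probability at least $7/10$, an unsatisfiable formula gives a non-empty core, and a satisfiable formula gives, by \eqref{eq:kappa} and \eqref{eq:grand},
\[
\rho^*\le\frac{(d_0+1)p}{m\Phi^*}=\frac{8(d_0+1)}{U_0}\le\frac CU.
\]
An algorithm for i) would thus decide satisfiability with bounded error.

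For ii), put $r=U_0$ and $\xi=1/(10r)$, and consider a proper $r$-query.
This time let $\varphi_j$ be $\varphi$ together with the clause saying that the assignment does \emph{not} begin with $w_j$.
Then $\varphi_j$ is unsatisfiable exactly when $j=j^*$.
Build the games $(\widehat N^j,\hat\gamma^j)$ of Section~\ref{sec:core} for these formulas, with common $n$ and $m$, and let $(N,\gamma)$ be their series composition.
Run the algorithm on it, stopping at its time bound.
If it outputs an allocation $\bx$, return $j$ with probability $x(\widehat N^j)/\gamma(N)$.
Otherwise return any index.

With probability at least $7/10$, all $r$ games satisfy the conclusion of Lemma~\ref{lem:coregap}.
Assume that they do.
By \eqref{eq:grand}, the grand coalition of every game $j\ne j^*$ has worth $d_0p+\Phi^*$, and that of game $j^*$ has at most this worth.
So $\gamma(N)=\hat\gamma^{j^*}(\widehat N^{j^*})$.
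A core allocation of game $j^*$, extended by zeros, therefore lies in the core of $(N,\gamma)$.
Consequently the algorithm outputs an allocation with $\rho(\bx)\ge C/U\ge16(d_0+1)/U_0$.

Put $\alpha=x(\widehat N^{j^*})/\gamma(N)$.
We form a coalition $S$ as follows.
In every game $j\ne j^*$, take the least paid of the $m$ disjoint coalitions of Lemma~\ref{lem:coregap}.
In game $j^*$, take the $\Phi^*$ least paid of the $p$ triples of Lemma~\ref{lem:triples}.
Then $\gamma(S)\ge\Phi^*$ and $x(S)\le\gamma(N)(1/m+\alpha\Phi^*/p)$.
By \eqref{eq:grand},
\[
\frac{16(d_0+1)}{U_0}\le\frac{x(S)}{\gamma(S)}\le(d_0+1)\Big(\frac p{m\Phi^*}+\alpha\Big)=(d_0+1)\Big(\frac8{U_0}+\alpha\Big).
\]
Hence $\alpha\ge8/r$.
We return $j^*$ with probability greater than $5/r$, and Lemma~\ref{lem:guess} gives $\NP=\RP$.
\end{proof}

Theorem~\ref{thm:core} is tight up to the constant $C$.
Indeed, Lemma~\ref{lem:upper} distinguishes a non-empty core from $\rho^*<1/U$, and it finds an allocation with guarantee at least $1/U$ whenever the core is non-empty.
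Since $U$ is arbitrary, the two theorems also exclude every constant factor for unrestricted capacities, unless $\NP=\RP$.

Finally, both theorems apply to the lexicographic solution concepts.
Inequalities between vectors are meant coordinatewise.

\begin{corollary}
Assume $\NP\ne\RP$, and consider directed flow games with public arcs and capacities in $[1,U]$, where $U>1$ is rational.
\begin{enumerate}
\item For $1\le\beta<U$, no polynomial-time algorithm always returns an allocation $\bx$ such that $\bx\ge\boldsymbol\nu/\beta$ for some $\boldsymbol\nu$ in the nucleon.
\item For $U>C$, even on games with a non-empty core, no polynomial-time algorithm always returns an allocation $\bx$ such that $\bx\ge(C/U)\boldsymbol\nu$, where $\boldsymbol\nu$ is the nucleolus or lies in the nucleon.
\end{enumerate}
\end{corollary}
\begin{proof}
If $\bx\ge\alpha\boldsymbol\nu$, then $\rho(\bx)\ge\alpha\rho(\boldsymbol\nu)$.
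We have $\rho(\boldsymbol\nu)=\rho^*$ in i) and $\rho(\boldsymbol\nu)=1$ in ii).
Apply Theorems~\ref{thm:threshold} and \ref{thm:core}.
\end{proof}

\end{document}
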